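\documentclass{article}
\usepackage[a4paper,total={6in,9in}]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[numbers]{natbib}
\usepackage{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\U}{\mathcal U}
\newcommand{\A}{\mathcal A}
\newcommand{\risk}{\mathcal R}
\newcommand{\res}{\operatorname{res}}

\title{Sharp minimax rates for private data release\\ with sparse Lipschitz queries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Private synthetic data supports many later analyses if its low-dimensional marginals are close to those of the original data. We determine the smallest error with which an $\epsilon$-differentially private algorithm can preserve, in Wasserstein distance, all $s$-dimensional marginals of $n$ points in $[0,1]^d$. Our upper and lower bounds agree up to a universal constant for all $2\le s\le d$, all $n$ and all $\epsilon\le1$. This solves the open problem of Donhauser et al.\ on the dependence on $d$, including the logarithmic factors. For example, if $s$ is fixed and $d=(n\epsilon)^\beta$ with $0<\beta<1$, the error is of order $(d\log(n\epsilon)/(n\epsilon))^{1/s}$ for $s\ge3$, and of order $\log(n\epsilon)\sqrt{d/(n\epsilon)}$ for $s=2$.
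\end{abstract}

\section{Introduction}

The holder of a sensitive data set often has to publish it in some form before knowing how it will be analyzed. One option is to publish a synthetic copy produced by a differentially private (DP) algorithm \citep{DMNS}. Everything computed from the copy then inherits the following guarantee.

\begin{definition}
A randomized algorithm $\A$ is $\epsilon$-DP if $\PP(\A(D)\in B)\le e^{\epsilon}\,\PP(\A(D')\in B)$ whenever $B$ is a measurable set of outputs and $D'$ is obtained from $D$ by replacing one record.
\end{definition}

For $n$ records in $[0,1]^d$ with $d\ge2$, the best worst-case accuracy of such a copy in the Wasserstein distance $W_1$ is of order $(n\epsilon)^{-1/d}$ \citep{BSV,HVZ}, which is of little use for large $d$. Donhauser, Lokna, Sanyal, Boedihardjo, H\"onig and Yang \citep{Don} therefore proposed to compare only the marginals on $s$ coordinates at a time. Their \emph{utility loss} is
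\begin{equation}\label{eq:loss}
\U(\mu,\nu):=\max_{S\subset[d],\,|S|=s}W_1\big(P^S_\#\mu,P^S_\#\nu\big)=\sup_{f\in\mathcal F}\int f\,d(\mu-\nu).
\end{equation}
Here $P^S_\#\mu$ is the marginal of $\mu$ on $S$, and $\mathcal F$ consists of the functions that depend on at most $s$ coordinates and are $1$-Lipschitz for the $\ell_\infty$-metric. Write $\mu_D$ for the empirical measure of $D$, and let
\[
\risk:=\inf_{\A\ \epsilon\text{-DP}}\ \sup_{D\in([0,1]^d)^n}\E\,\U(\mu_D,\A(D)),
\]
where the algorithms return probability measures on $[0,1]^d$. For $n\epsilon\ge d$, Theorem~1 and Equation~(14) of \citep{Don} state that
\begin{equation}\label{eq:old}
\Big(\frac{\lfloor d/s\rfloor}{n\epsilon}\Big)^{1/s}\ \lesssim\ \risk\ \lesssim_s\ d\,\Big(\frac{\log^2(n\epsilon)}{n\epsilon}\Big)^{1/s}.
\end{equation}
For $s\ge2$ the two sides differ by a power of $d$. In particular, the upper bound is informative only when $n\epsilon$ exceeds $d^s$. Closing the gap is posed there as an open problem, which is our first question.
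\begin{center}
\emph{How does the optimal utility loss depend on the dimension?}
\end{center}
The power of $d$ turns out to change when $d^{s-1}$ passes $\log(n\epsilon)$. A full answer must therefore also settle a second question.
\begin{center}
\emph{Which logarithmic factors are unavoidable?}
\end{center}
Theorem~\ref{thm:main} in Section~\ref{sec:rates} answers both by giving $\risk$ up to a universal constant for all $2\le s\le d$. Neither side of \eqref{eq:old} is sharp in general. One consequence is that, for fixed $s\ge2$, the loss can tend to zero if and only if $n\epsilon/(d\log d)\to\infty$.

Section~\ref{sec:algo} reduces the upper bound to a covering problem, and Section~\ref{sec:inst} describes the covers. These covers, and three packings that match them, are the substance of the paper.

\subsection{Notation}

Throughout, $2\le s\le d$, $T=[0,1]^d$, $N=n\epsilon$ and $K=\binom ds$. Lipschitz constants and $W_1$ refer to the $\ell_\infty$-metric. For a signed measure $\xi$ of total mass zero we set $\|\xi\|=\sup_{f\in\mathcal F}\int f\,d\xi$, so that $\U(\mu,\nu)=\|\mu-\nu\|\le1$. The total variation norm is $\|\cdot\|_1$. We view a data set as a table whose rows are the records. Logarithms are natural. The constants $c,C,c_1,C_1,\dots$ and those hidden in $\lesssim,\gtrsim,\asymp$ are positive and universal unless a subscript on the relation says otherwise. We often use $s^{1/s}\le2$ and
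\begin{equation}\label{eq:K}
(d/s)^s\le K\le(ed/s)^s,\qquad \log(eK)\le2s\log(ed/s)\le2d\le2s^2K/d.
\end{equation}

\section{DP data generation from covers}\label{sec:algo}

In this section we turn covers of the set of probability measures into a private algorithm. The quality of a cover is measured as follows.

\begin{definition}
Let $p$ be a seminorm on the signed measures of mass zero on $T$, and let $u\ge0$. The \emph{entropy number} $\omega(u,p)$ is the infimum of all $\alpha$ such that the probability measures on $T$ can be partitioned into at most $e^u$ classes of $p$-diameter at most $\alpha$. We write $\omega(u)=\omega(u,\|\cdot\|)$.
\end{definition}

A single run of the exponential mechanism \citep{MT} over a net, as in \citep{BLR}, loses a power of $N$. Algorithm~\ref{alg} runs it repeatedly, each time aiming to halve the mass that remains unexplained. Its score is a relaxation of the inverse sensitivity score of \citep{AD}, and repeated shrinking of a feasible region is familiar from private mean estimation \citep{CoinPress}. We use this reduction as a tool and claim no priority for it.

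\paragraph{Nets and residuals}
Suppose that $N\ge2$ and that $h\ge1$ satisfies
\begin{equation}\label{eq:hyp}
\omega(u)<\sqrt{h/u}\qquad\text{for all }0<u\le N.
\end{equation}
Fix a finite $1/N$-net $X$ of $T$. Let $L=\{\lambda\in\mathbb R^X:\lambda(X)=0,\ \|\lambda\|_1\le2\}$. This is the set of differences of two probability measures on $X$, so $\|\lambda\|\le1$ on $L$. Put $\tau_j=2^{-j}$, $a_0=0$, and for $j\ge1$,
\[
\epsilon_j=\frac{\epsilon}{j(j+1)},\qquad u_j=\frac{n\epsilon_j\tau_j}{8},\qquad \gamma_j=2\sqrt{h/u_j},\qquad a_j=a_{j-1}+\tau_{j-1}\gamma_j.
\]
Apply \eqref{eq:hyp} with $u=u_j$, and choose a measure supported on $X$ from each class that contains one. The differences of the chosen measures form a $\gamma_j$-net $\mathcal N_j\subset L$ for $\|\cdot\|$, with $|\mathcal N_j|\le e^{2u_j}$. For $\mu,\nu\in\mathbb R^X$ of total mass one, define the residual
\[
\res_j(\mu,\nu)=\min\big\{\tfrac12\|\mu-\nu-b\|_1:\ b\in\mathbb R^X,\ b(X)=0,\ \|b\|\le a_j\big\}.
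\]

\begin{algorithm}[htbp]
\caption{Data generation by successive corrections}\label{alg}
\begin{algorithmic}[1]
\State move each record to a nearest point of $X$, and let $\mu$ be the resulting empirical measure
\State let $\nu_0$ be the uniform measure on $X$, and let $J=\lceil\log_2N\rceil$
\For{$j=1,\dots,J$}
\State draw $\zeta\in\mathcal N_j$ with probability proportional to $\exp\big(-\frac{n\epsilon_j}{2}\res_j(\mu,\nu_{j-1}+\tau_{j-1}\zeta)\big)$
\State $\nu_j\gets\nu_{j-1}+\tau_{j-1}\zeta$
\EndFor
\State \Return a probability measure $\A(D)$ on $X$ that is closest to $\nu_J$ in $\|\cdot\|$
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:algo}
Under \eqref{eq:hyp}, Algorithm~\ref{alg} is $\epsilon$-DP and $\E\,\U(\mu_D,\A(D))\lesssim\sqrt{h/N}$ for every $D\in T^n$.
\end{lemma}

\paragraph{Proof}
Replacing one record changes $\mu$ by at most $2/n$ in $\|\cdot\|_1$, and hence each residual by at most $1/n$. Round $j$ is thus an $\epsilon_j$-DP exponential mechanism. Privacy follows by composition, since $\sum_j\epsilon_j\le\epsilon$.

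Say that round $j$ \emph{succeeds} if $\res_j(\mu,\nu_j)\le\tau_j$. This always holds for $j=0$. If round $j-1$ succeeds, then $\mu-\nu_{j-1}=\tau_{j-1}\lambda+b$ with $\lambda\in L$ and $\|b\|\le a_{j-1}$. Some $\zeta\in\mathcal N_j$ is within $\gamma_j$ of $\lambda$. For this $\zeta$ we have $\|\mu-\nu_{j-1}-\tau_{j-1}\zeta\|\le a_j$, so its residual is zero. Given such a history, round $j$ therefore fails with probability at most
\[
|\mathcal N_j|\,e^{-n\epsilon_j\tau_j/2}\le e^{-2u_j}\le u_j^{-1/2}.
\]
If no round fails, then $\|\mu-\nu_J\|\le a_J+\tau_J$. If the first failure is in round $j$, then
\[
\|\mu-\nu_J\|\le a_{j-1}+\tau_{j-1}+\sum_{i\ge j}\tau_{i-1}\le a_J+3\tau_{j-1}.
\]
Consequently,
\[
\E\|\mu-\nu_J\|\le\tau_J+(2\sqrt h+3)\sum_{j=1}^J\frac{\tau_{j-1}}{\sqrt{u_j}}\lesssim\frac1N+\sqrt{\frac hN}\sum_{j\ge1}\sqrt{j(j+1)2^{-j}}\lesssim\sqrt{\frac hN}.
\]
Finally, $\|\mu-\A(D)\|\le2\|\mu-\nu_J\|$ and $\|\mu-\mu_D\|\le1/N$.\qed

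\section{Covers for the sparse Wasserstein loss}\label{sec:inst}

We now instantiate Algorithm~\ref{alg} by bounding $\omega(u)$. We split the loss into scales, which can then be encoded in different ways.

\paragraph{Decomposition into scales}
Let $G_j=\{0,2^{-j},2\cdot2^{-j},\dots,1\}$. Round a point $x\in T$ at random to $G_j^d$ by moving each coordinate independently to one of its two neighbors in $G_j$, in such a way that the mean is preserved. Let $I_jf(x)$ be the expectation of $f$ at the rounded point. Thus $I_jf$ is the piecewise multilinear interpolant of $f$. Let $\xi_j$ be the rounded version of a measure $\xi$, so that $\int f\,d\xi_j=\int I_jf\,d\xi$. Define the seminorms
\[
p_j(\xi)=\max_{|S|=s}\|P^S_\#\xi_j\|_1,\qquad p_{\le J}=\sum_{j=0}^J2^{1-j}p_j,\qquad p_{>J}(\xi)=\sup_{f\in\mathcal F}\int(f-I_Jf)\,d\xi .
\]
For $f\in\mathcal F$ with $f(0)=0$ we have $\|f\|_\infty\le1$ and $\|f-I_jf\|_\infty\le2^{-j}$. Since $I_jI_{j-1}=I_{j-1}$,
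\[
f=I_0f+\sum_{j=1}^JI_j(f-I_{j-1}f)+(f-I_Jf),
\]
and every term depends on the same coordinates as $f$. Hence, for every integer $J\ge0$,
\begin{equation}\label{eq:split}
\|\cdot\|\le p_{\le J}+p_{>J},\qquad \omega(0,p_{>J})\le2^{1-J}.
\end{equation}

\paragraph{Two encodings}
At a given scale we can store the $K$ marginal histograms one by one. Alternatively, we can store a sample of full records, which represents all marginals at once and costs about $d(j+1)$ bits per record at scale $j$. For $s\ge3$ it suffices to take the better of the two encodings. For $s=2$ they have to be combined, and one sample has to serve many scales.

\paragraph{The resulting bound}
For $u>0$ put $M=u/d$ and $\ell=\log(e+M)$, and define
\begin{equation}\label{eq:rho}
\rho(u)=\Big(\frac{\Lambda}{M}\Big)^{1/s}+\sqrt{\frac{\log(eK)}{M}},\qquad
\Lambda=\begin{cases}\min\{K/d,\ \ell\},&s\ge3,\\[2pt] \ell\,\log\big(1+\min\{d,M\}/\ell\big),&s=2.\end{cases}
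\end{equation}

\begin{proposition}\label{prop:entropy}
For all $2\le s\le d$ and $u>0$, we have $\omega(u)\lesssim\rho(u)$.
\end{proposition}

The proof is in Appendix~\ref{app:upper}.

\section{Minimax rates for the utility loss}\label{sec:rates}

Our main result is that $\min\{1,\rho(n\epsilon)\}$ is the minimax rate.

\begin{theorem}\label{thm:main}
Let $2\le s\le d$, $n\ge1$ and $0<\epsilon\le1$, and put $\ell=\log(e+n\epsilon/d)$. If $s\ge3$, then
\[
\risk\asymp\min\Bigg\{1,\ \bigg(\frac{\min\{\binom ds,\ d\ell\}}{n\epsilon}\bigg)^{1/s}+\sqrt{\frac{d\log\big(e\binom ds\big)}{n\epsilon}}\Bigg\}.
\]
If $s=2$, then
\[
\risk\asymp\min\Bigg\{1,\ \sqrt{\frac{d\ell}{n\epsilon}\log\Big(1+\frac{\min\{d,\ n\epsilon/d\}}{\ell}\Big)}+\sqrt{\frac{d\log d}{n\epsilon}}\Bigg\}.
\]
The implied constants do not depend on $n$, $\epsilon$, $d$ or $s$.
\end{theorem}

\paragraph{The dependence on $d$}
For fixed $s$ and $M=N/d\ge1$, the theorem gives the following rates, each capped at $1$ and valid up to constants depending on $s$.
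\begin{center}
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{lll}
\hline
sparsity&range of $d$&rate\\
\hline
$s\ge3$&$d^{s-1}\le\ell$&$d\,N^{-1/s}$\\
&$d^{s-1}\ge\ell$ and $\log d\le M^{1-2/s}\ell^{2/s}$&$(d\ell/N)^{1/s}$\\
&$\log d\ge M^{1-2/s}\ell^{2/s}$&$\sqrt{d\log(d)/N}$\\
\hline
$s=2$&$d\le\ell$&$d\,N^{-1/2}$\\
&$\ell\le d\le M$&$\sqrt{d\ell\log(1+d/\ell)/N}$\\
&$d\ge M$&$\sqrt{d(\ell^2+\log d)/N}$\\
\hline
\end{tabular}
\end{center}
The factor $d$ in the upper bound of \eqref{eq:old} is thus necessary when $N$ is exponential in $d^{s-1}$, and in that range no logarithm is needed. When $d$ is a fixed power $N^\beta$ with $0<\beta<1$, the lower bound of \eqref{eq:old} has the right power of $d$. It is then too small by a factor $\log^{1/s}N$ for $s\ge3$, and by a factor $\log N$ for $s=2$.

\paragraph{Proof of the upper bound}
If $N<2$, then $\rho(N)\ge1$ and any fixed output will do. Let $N\ge2$. The quantity $\Lambda$ in \eqref{eq:rho} is nondecreasing in $u$, because $\ell\log(1+x/\ell)$ is nondecreasing in both $x$ and $\ell$. Since $s\ge2$, it follows that $\sqrt u\,\rho(u)$ is nondecreasing. By Proposition~\ref{prop:entropy}, condition \eqref{eq:hyp} then holds with $h=CN\rho(N)^2\ge1$. Lemma~\ref{lem:algo} gives $\risk\lesssim\rho(N)$, and $\risk\le1$ always holds.\qed

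\paragraph{Proof sketch for the lower bound}
The full proof is in Appendix~\ref{app:lower}. It uses three families of well separated data sets with $m$ rows each.

The first family consists of random data sets on a grid with $k$ values per coordinate. We show that a random point is very unlikely to agree with some row of such a data set on a constant fraction of the marginals. This deals with the overlap between marginals, which \citep{Don} identifies as the main obstacle, and it yields the term $\min\{K,d\ell\}$.

The second family is Boolean. Half of the columns are fixed, and products of $s-1$ of them are used to read each of the other columns. This yields the term $d\log(eK)$.

The third family is needed only for $s=2$. Two random $m$-point sets in the square are at distance about $\sqrt{\log(m)/m}$ \citep{AKT}. We localize this fact to scales below $1/k$. The separation drops to $\sqrt{\log(m/k^2)/m}$, but it now fails with probability only $e^{-ck^2}$. With $d/2$ independent reference columns, the failure probability is small enough for a union bound over $k^{cm}$ candidate columns.

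\subsection{Further discussion}

\paragraph{Run-time complexity}
Algorithm~\ref{alg} is a finite procedure, but its nets have size $e^{O(N)}$ and its residuals are linear programs with $N^{O(d)}$ variables. Theorem~\ref{thm:main} is a statistical statement. Under cryptographic assumptions, accurate synthetic data cannot be generated in polynomial time even for Boolean two-way marginals \citep{UV}.

\paragraph{Certificates}
As in \citep{Don}, the output can be accompanied by a private bound on its own loss. For a fixed output $\hat\mu$, the number $\U(\mu_D,\hat\mu)$ has sensitivity $1/n$. Add to it $\log(1/\delta)/N$ and Laplace noise of scale $1/N$. This costs a further $\epsilon$ of privacy. With probability $1-\delta$, the result exceeds the true loss by an amount in $[0,2\log(1/\delta)/N]$.

\paragraph{Comparison with \citep{Fit,Zou}}
Fitzsimons \citep{Fit} proved that any family $Q$ of bounded queries on a finite universe $X$ can be released under $\epsilon$-DP with expected maximum error $O(\sqrt{\log(2|X|)\log(2|Q|)/N})$. Zou \citep{Zou} obtained a square-root rate in time polynomial in $|X|$, $|Q|$ and $n$. Applied to a net of $\mathcal F$, the general bound gives the exponent $1/(s+2)$. Applied to each $p_j$ separately, it would give another route to the upper bound $(d\ell/N)^{1/s}+\sqrt{d\log(eK)/N}$ for $s\ge3$. For $s=2$ that route loses logarithmic factors in the sum over scales. The lower bounds that accompany the general result concern specially constructed query families, and do not determine $\risk$.

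\section{Related work}

Boedihardjo, Strohmer and Vershynin \citep{BSV} and He, Vershynin and Zhu \citep{HVZ} together determined the rate $(n\epsilon)^{-1/d}$ for the full Wasserstein distance. This is the case $s=d$ of Theorem~\ref{thm:main}. The closest work to ours is \citep{Don}, and we know of no later paper that sharpens \eqref{eq:old}. Other ways to avoid the exponent $1/d$ use smooth queries \citep{DHZ1}, kernel and sliced metrics \citep{DHZ2,RWM}, or low intrinsic dimension of the data \citep{He}. The sliced Wasserstein distance averages over directions, so it does not control the worst marginal uniformly in $d$.

For general linear queries, nets of small data sets go back to \citep{BLR}, packing lower bounds to \citep{HT}, and mechanisms based on chaining to \citep{BBNS}. Nikolov \citep{Nik} obtained the square-root rate under pure DP for the average error, before the results on the maximum error discussed above.

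Several of our tools are borrowed. Covering by samples is Maurey's empirical method \citep{Pis}. Dyadic bounds for $W_1$ are classical, see for instance \citep{WB}. Lemma~\ref{lem:fourier} adapts the Fourier argument of Bobkov and Ledoux \citep{BL} to functions of small supremum norm. Using some columns of a table to read the others is a device from lower bounds for Boolean marginals \citep{BUV,LMTU}.

\section{Conclusion and future work}

We have determined the minimax utility loss for $s$-sparse Lipschitz queries under pure differential privacy, up to a universal constant, for all $2\le s\le d$. For fixed $s$ and a small fixed accuracy, the number of records needed is of order $d\log(d)/\epsilon$.

\paragraph{Future work}
We have not treated $s=1$, where the two sides of \eqref{eq:old} already have the same power of $d$ and differ only by logarithms. Our packing arguments are specific to pure DP, and they do not give the rate under $(\epsilon,\delta)$-DP. It would also be useful to know which rates are attainable in polynomial time if the released marginals need not come from one joint measure.

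\appendix

\section{Concentration and planar matching}\label{app:tools}

We use two published results.

\paragraph{Bounded differences \citep{McD}}
Let $Z$ be a function of $m$ independent variables that changes by at most $\beta$ when one variable changes. Then $\E e^{t(Z-\E Z)}\le e^{t^2m\beta^2/8}$ for all real $t$. Hence, for $t>0$ and for any $K$ such functions $Z_1,\dots,Z_K$,
\begin{equation}\label{eq:mcd}
\PP(Z\le\E Z-t)\le e^{-2t^2/(m\beta^2)},\qquad \E\max_iZ_i\le\max_i\E Z_i+\beta\sqrt{m\log K}.
\end{equation}

\paragraph{The matching lower bound \citep{AKT}, see also \citep{BL}}
If $\mu_m,\mu_m'$ are the empirical measures of two independent uniform samples of size $m\ge2$ in $[0,1]^2$, then
\begin{equation}\label{eq:akt}
m\,\E W_1(\mu_m,\mu_m')\gtrsim\sqrt{m\log m}.
\end{equation}

We also need a localized upper bound. For $0<r\le1$, let $\mathcal H_r$ be the class of $1$-Lipschitz functions $f$ on $[0,1]^2$ with $\|f\|_\infty\le r$.

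\begin{lemma}\label{lem:fourier}
For any $z_1,\dots,z_m\in[0,1]^2$ and independent uniform signs $\sigma_1,\dots,\sigma_m$,
\[
\E\sup_{f\in\mathcal H_r}\sum_{j=1}^m\sigma_jf(z_j)\lesssim\sqrt{m\log(e+mr^2)}.
\]
\end{lemma}

\paragraph{Proof}
Extend $f$ by reflections to a $1$-Lipschitz function on $\mathbb R^2$ with period $2$ in each variable, and write $f(z)=\sum_{v\in\mathbb Z^2}\hat f(v)e^{i\pi v\cdot z}$. Parseval's identity for $f$ and $\nabla f$ gives $\sum_v(r^{-2}+|v|^2)|\hat f(v)|^2\le2$. Let $g(z)=\E f(z+Z/\sqrt m)$, where $Z$ is standard Gaussian in $\mathbb R^2$. Then $\|f-g\|_\infty\le\sqrt{2/m}$ and $\hat g(v)=e^{-\pi^2|v|^2/(2m)}\hat f(v)$. By Cauchy--Schwarz,
\[
\sum_j\sigma_jf(z_j)\le\sqrt{2m}+\Big(2\sum_vw_v\Big|\sum_j\sigma_je^{i\pi v\cdot z_j}\Big|^2\Big)^{1/2},\qquad w_v=\frac{e^{-\pi^2|v|^2/m}}{r^{-2}+|v|^2}.
\]
The right side does not depend on $f$, and its expectation is at most $\sqrt{2m}+(2m\sum_vw_v)^{1/2}$. The terms with $|v|\le1/r$ contribute $O(1)$ to $\sum_vw_v$, and so do those with $|v|\ge\sqrt m$. Each dyadic annulus in between contributes $O(1)$. Hence $\sum_vw_v\lesssim\log(e+mr^2)$.\qed

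\section{Proof of Proposition~\ref{prop:entropy}}\label{app:upper}

In this appendix $M=u/d$ and $\ell=\log(e+M)$. Taking the common refinement of partitions shows that, for seminorms $p,p^{(i)}$ and weights $t_i\ge0$,
\begin{equation}\label{eq:subadd}
p\le\sum_it_ip^{(i)}\ \text{ and }\ \sum_iu_i\le u\quad\Longrightarrow\quad\omega(u,p)\le\sum_it_i\,\omega(u_i,p^{(i)}).
\end{equation}
Let $q_j=2^{(j+1)s}$, which is an upper bound on $|G_j^s|$.

\subsection{Coarse scales}

\begin{lemma}\label{lem:coarse}
For all $u>0$ and $J\ge0$,
\begin{align}
\omega(u,p_{\le J})&\lesssim2^{-J}Kq_J/u,\label{eq:A}\\
\omega(u,p_{\le J})&\lesssim\sqrt{(q_J+\log K)/M},\label{eq:B}\\
\omega(u,p_{\le J})&\lesssim2^{-J}\sqrt{(J+1)q_J/M}+\sqrt{\log(K)/M}\qquad\text{if }s\ge3.\label{eq:C}
\end{align}
\end{lemma}

\paragraph{Proof}
We first show that a single scale satisfies
\begin{equation}\label{eq:single}
\omega(u,p_j)\lesssim\frac{Kq_j}{u}\qquad\text{and}\qquad\omega(u,p_j)\lesssim\sqrt{\frac{(j+1)d\,(q_j+\log K)}{u}}.
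\end{equation}
For $\gamma\le1$, the unit $\ell_1$-ball of $\mathbb R^{q_j}$ is covered by $(3/\gamma)^{q_j}$ balls of radius $\gamma$. Apply this to each of the $K$ marginals with $\gamma=3e^{-u/(Kq_j)}$. We get $\omega(u,p_j)\le2\gamma$, which also holds when $\gamma>1$ because all $p_j$-distances are at most $2$. This gives the first bound.

For the second, let $m=\lfloor u/((j+1)d)\rfloor$. The bound is trivial if $m=0$. Otherwise, given a probability measure $\mu$, let $\hat\mu$ be the empirical measure of $m$ independent draws from its rounded version $\mu_j$. Cauchy--Schwarz gives $\E\|P^S_\#(\hat\mu-\mu_j)\|_1\le\sqrt{q_j/m}$ for each $S$. By \eqref{eq:mcd} with $\beta=2/m$, some sample satisfies
\[
\max_S\|P^S_\#(\hat\mu-\mu_j)\|_1\le\sqrt{q_j/m}+2\sqrt{\log(K)/m}.
\]
Assign one such sample to each $\mu$, and group the measures by their sample. There are at most $|G_j|^{dm}\le e^u$ groups, which proves \eqref{eq:single}.

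Now use \eqref{eq:subadd} with $u_j=\frac u8(2^{-j/2}+2^{-(J-j)/2})$ for $0\le j\le J$. These numbers sum to at most $u$. With $i=J-j$, the first bound in \eqref{eq:single} gives
\[
\omega(u,p_{\le J})\lesssim2^{-J}\frac{Kq_J}{u}\sum_{i\ge0}2^{i(3/2-s)},
\]
and \eqref{eq:A} follows since $s\ge2$. The second bound, together with $q_j\le q_J$ and $\sum_j2^{-3j/4}\sqrt{j+1}<\infty$, gives \eqref{eq:B}. Treating $q_j$ and $\log K$ separately in the second bound gives
\[
\omega(u,p_{\le J})\lesssim2^{-J}\sqrt{\frac{(J+1)q_J}{M}}\sum_{i\ge0}2^{i(5/4-s/2)}+\sqrt{\frac{\log K}{M}}\sum_{j\ge0}2^{-3j/4}\sqrt{j+1},
\]
and \eqref{eq:C} follows for $s\ge3$.\qed

\medskip
A first consequence, valid for all $s\ge2$, is
\begin{equation}\label{eq:direct}
\omega(u)\lesssim(K/u)^{1/s}.
\end{equation}
Indeed, if $Kq_0>u$, the right side exceeds $1/2$ while $\omega(u)\le1$. Otherwise take the largest $J$ with $Kq_J\le u$. Then $2^{-J}\le4(K/u)^{1/s}$, and \eqref{eq:split}, \eqref{eq:subadd} and \eqref{eq:A} give $\omega(u)\lesssim2^{-J}$.

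\subsection{The case $s\ge3$}

In view of \eqref{eq:direct}, it remains to show that $\omega(u)\lesssim(\ell/M)^{1/s}+\sqrt{\log(K)/M}$. This is trivial if $q_0>M/\ell$. Otherwise take the largest $J$ with $q_J\le M/\ell$. Then $2^{-J}\le4(\ell/M)^{1/s}$. Moreover $J+1\le\log q_J\le\ell$, so $(J+1)q_J\le M$. The claim follows from \eqref{eq:split}, \eqref{eq:subadd} and \eqref{eq:C}.

\subsection{The case $s=2$}

Since $\rho(u)\ge M^{-1/2}$, we may assume that $M$ exceeds a large universal constant. Put $m_*=M/\ell\ge2$ and $t=d/\ell$. Then $\ell\asymp\log m_*$ and
\[
\rho(u)^2\asymp\frac{\log(1+\min\{t,m_*\})}{m_*}+\frac{\log(eK)}{M}.
\]

\paragraph{Fine scales}
Let $r=2^{-J}$. We claim that
\begin{equation}\label{eq:fine}
\omega(u/2,p_{>J})^2\lesssim\frac{\log(e+m_*r^2)+r^2\log K}{m_*}.
\end{equation}
Regard $f\in\mathcal F$ as a function of two variables. The partial derivatives of $I_Jf$ are averages of difference quotients of $f$, so $I_Jf$ is $2$-Lipschitz. Hence $(f-I_Jf)/3\in\mathcal H_r$. Let $m=\lfloor m_*/2\rfloor\ge1$, and let $\hat\mu$ be the empirical measure of $m$ independent draws from a probability measure $\mu$. Symmetrization, Lemma~\ref{lem:fourier} and \eqref{eq:mcd} with $\beta=2r/m$ give
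\[
\E\,p_{>J}(\hat\mu-\mu)\le3\,\E\max_{S}\sup_{g\in\mathcal H_r}\int g\,dP^S_\#(\hat\mu-\mu)\lesssim\sqrt{\frac{\log(e+mr^2)}{m}}+r\sqrt{\frac{\log K}{m}}.
\]
Choose a sample that attains this bound, and round it to a uniform grid with $m$ values per coordinate. Rounding adds at most $3/m$ to the error. There are at most $m^{dm}\le e^{dm\ell}\le e^{u/2}$ rounded samples, so grouping the measures by their sample proves \eqref{eq:fine}.

\paragraph{Choice of $J$}
We distinguish three cases. In the last two we use $\omega(u)\le\omega(u/2,p_{\le J})+\omega(u/2,p_{>J})$.
\begin{itemize}
\item If $t\le1$, then \eqref{eq:direct} gives $\omega(u)^2\lesssim d^2/u=t/m_*\lesssim\log(1+t)/m_*$.
\item If $1<t\le m_*^{1/4}$, choose $J\ge0$ with $r\le t/\sqrt{m_*}<2r$. By \eqref{eq:A},
\[
\omega(u/2,p_{\le J})\lesssim\frac{d^2}{ru}=\frac{t}{rm_*}\lesssim m_*^{-1/2}.
\]
Also $m_*r^2\le t^2$ and $r^2\log K\le2\log(t\ell)/\sqrt{m_*}\lesssim1$. With \eqref{eq:fine} we obtain $\omega(u)^2\lesssim\log(1+t)/m_*$.
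\item If $t>m_*^{1/4}$, choose $J\ge0$ with $4^J\le\log(eK)<4^{J+1}$. Then $q_J\le4\log(eK)$ and $r^2\log K\le4$. By \eqref{eq:B} and \eqref{eq:fine},
\[
\omega(u)^2\lesssim\frac{\log(eK)}M+\frac{\log(e+m_*)}{m_*},
\]
and here $\log(e+m_*)\lesssim\log(1+\min\{t,m_*\})$.
\end{itemize}
In each case $\omega(u)\lesssim\rho(u)$. This completes the proof of Proposition~\ref{prop:entropy}.\qed

\section{Proof of the lower bound in Theorem~\ref{thm:main}}\label{app:lower}

In this appendix $M=N/d$ and $\ell=\log(e+M)$. Let $\Lambda$ be as in \eqref{eq:rho} with $u=N$, and put $\Lambda_0=\min\{K/d,\ell\}$. Thus $\Lambda=\Lambda_0$ for $s\ge3$. We prove the three bounds
\begin{align}
\risk&\gtrsim\min\{1,(\Lambda_0/M)^{1/s}\}&&\text{for }s\ge2,\label{eq:LB1}\\
\risk&\gtrsim\min\{1,\sqrt{\log(eK)/M}\}&&\text{for }s\ge2,\label{eq:LB2}\\
\risk&\gtrsim\min\{1,\sqrt{\Lambda/M}\}&&\text{for }s=2.\label{eq:LB3}
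\end{align}
Together they give $\risk\gtrsim\min\{1,\rho(N)\}$.

An \emph{$(m,h,\alpha)$-packing} is a family of at least $e^h$ data sets with $m$ rows whose empirical measures are at pairwise $\U$-distance at least $\alpha$. The next lemma is the usual packing argument \citep{HT}.

\begin{lemma}\label{lem:pack}
If there is an $(m,h,\alpha)$-packing with $m\le n$ and $h\ge2m$, then $\risk\ge\frac{\alpha}{16}\min\{1,h/N\}$.
\end{lemma}

\paragraph{Proof}
Let $b=\min\{n,h/(2\epsilon)\}$. Since $\epsilon\le1$, we have $b\ge m$, so $q=\lfloor b/m\rfloor$ satisfies $b/2\le qm\le b$. Repeat each row $q$ times and append $n-qm$ zero rows. The resulting data sets differ pairwise in at most $h/(2\epsilon)$ rows. Their pairwise distances are at least $\alpha'=\alpha qm/n\ge\frac\alpha4\min\{1,h/N\}$.

Suppose that an $\epsilon$-DP algorithm has expected loss below $\alpha'/4$ on each of them. On each input, its output then lies in the open ball of radius $\alpha'/2$ around that input with probability at least $1/2$. By group privacy, on any one fixed input each of these disjoint balls has probability at least $e^{-h/2}/2$. Summing gives $1\ge e^{h/2}/2\ge e/2$, a contradiction.\qed

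\subsection{Overlapping marginals: proof of \eqref{eq:LB1}}

\begin{lemma}\label{lem:block}
Let $a,m,k$ be positive integers with $k\ge e^{65a^{s-1}}$ and $k^s\ge12e^{64+s}m$. Then there is an $(m,\,2ma^s,\,1/(2k))$-packing in dimension $sa$.
\end{lemma}

\paragraph{Proof}
Let $\Gamma=\{1/k,2/k,\dots,1\}^{sa}$. Divide the coordinates into $s$ groups of size $a$. A \emph{transversal} is a set $S$ with one coordinate from each group, so there are $a^s$ transversals. Say that $X\in\Gamma^m$ \emph{matches} $y\in\Gamma$ on $S$ if $x_S=y_S$ for some row $x$ of $X$. Say that $X$ \emph{covers} $y$ if it matches $y$ on at least $a^s/3$ transversals.

We first bound the probability that a uniformly random $X$ covers a fixed $y$. For $x$ uniform in $\Gamma$, let $W$ be the number of transversals $S$ with $x_S=y_S$. Condition on $x_S=y_S$ for one given $S$. Every other transversal counted by $W$ contains a coordinate outside $S$ at which $x$ and $y$ agree, and each coordinate lies in $a^{s-1}$ transversals. Hence $W\le1+a^{s-1}B$, where $B$ is binomial with parameters $s(a-1)$ and $1/k$. Since $ae^{64a^{s-1}}\le e^{65a^{s-1}}\le k$,
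\[
\E\big[e^{64W}\mid x_S=y_S\big]\le e^{64}\exp\big(sa\,e^{64a^{s-1}}/k\big)\le e^{64+s}.
\]
Use $e^z\le1+ze^z$, and write the factor $W$ as a sum of indicators. This gives
\[
\E e^{64W}\le1+64\,\E[We^{64W}]\le1+64a^sk^{-s}e^{64+s}\le\exp\Big(\frac{64a^s}{12m}\Big).
\]
If $X$ covers $y$, the values of $W$ for its $m$ independent rows sum to at least $a^s/3$. By Markov's inequality, this has probability at most $\exp(64a^s/12-64a^s/3)=e^{-16a^s}$.

Call $X$ \emph{good} if it covers at most a fraction $v=2e^{-16a^s}$ of $\Gamma$. By Markov's inequality again, at least half of all $X\in\Gamma^m$ are good.

Let $X$ be good, and let $Y\in\Gamma^m$ satisfy $\U(\mu_X,\mu_Y)<1/(2k)$. For a transversal $S$, the function $z\mapsto\min_{x\in X}\|z_S-x_S\|_\infty$ belongs to $\mathcal F$. It vanishes on the rows of $X$, and it is at least $1/k$ on every row of $Y$ that is not matched on $S$. So on each $S$, more than half of the rows of $Y$ are matched. If $\phi$ is the fraction of rows of $Y$ covered by $X$, it follows that $\phi+(1-\phi)/3\ge1/2$, that is, $\phi\ge1/4$. The fraction of $Y\in\Gamma^m$ with this property is at most $2^mv^{m/4}$.

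Now select good data sets one at a time, discarding after each choice all data sets at distance less than $1/(2k)$ from it. The number selected is at least
\[
\tfrac12\,2^{-m}v^{-m/4}\ge2^{-9m/4}e^{4ma^s}\ge e^{2ma^s}.
\]
This proves the lemma.\qed

\paragraph{Proof of \eqref{eq:LB1}}
Set
\[
a_*=\min\Big\{\frac ds,\ \Big(\frac{\ell}{130s}\Big)^{1/(s-1)}\Big\},\qquad a=\max\{1,\lfloor a_*\rfloor\},\qquad m=\lceil sM/a^{s-1}\rceil,
\]
and let $k$ be the smallest integer allowed in Lemma~\ref{lem:block}. We have $sa\le d$ and $m\le\lceil N\rceil\le n$.

Take $\lfloor d/(sa)\rfloor$ disjoint blocks of $sa$ columns. Fill each block with an arbitrary member of the packing from Lemma~\ref{lem:block}, and fill the remaining columns with zeros. Two distinct tables of this form differ in some block. We therefore obtain an $(m,h,1/(2k))$-packing with
\[
h=2ma^s\lfloor d/(sa)\rfloor\ge\max\{2m,\ mda^{s-1}/s\}\ge\max\{2m,N\}.
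\]
Lemma~\ref{lem:pack} gives $\risk\gtrsim1/k$.

It remains to bound $k$. Since $a\ge a_*/2$ and $(d/s)^{s-1}\ge e^{-s}K/d$, we have $a^{s-1}\ge c^s\Lambda_0$. Hence $m^{1/s}\lesssim1+(M/\Lambda_0)^{1/s}$. Moreover, $e^{65a^{s-1}}\le e^{65}+e^{\ell/(2s)}$, and
\[
e^{\ell/2}=\sqrt{e+M}\lesssim1+M/\ell\le1+M/\Lambda_0.
\]
Thus $k\lesssim1+(M/\Lambda_0)^{1/s}$, which proves \eqref{eq:LB1}.\qed

\subsection{Boolean data: proof of \eqref{eq:LB2}}

\paragraph{Reduction to large $d/s$}
If $M\le1$, then \eqref{eq:LB1} gives $\risk\gtrsim1$, because $\Lambda_0\ge1/s$ by \eqref{eq:K}. Let $C_1$ be a large universal constant. If $d/s\le C_1$ or $M\ge(d/s)^{1/8}$, then $\log(ed/s)\lesssim\ell$, and \eqref{eq:K} gives $\log(eK)\lesssim s^2\Lambda_0$. In this case \eqref{eq:LB2} follows from \eqref{eq:LB1}, since $\min\{1,x^{1/2}\}\le\min\{1,x^{1/s}\}$. We may therefore assume that $d/s>C_1$ and $1<M<(d/s)^{1/8}$. Put
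\[
b=\lfloor\tfrac14\log_2(d/s)\rfloor,\qquad k=\lceil M/(sb)\rceil,\qquad m=(s-1)bk.
\]
Then $sb\gtrsim\log(eK)$ and $k\le2(d/s)^{1/8}$. Since $n\ge N>d$, we also have $M/2\le m\le M+sb\le n/2+d/2\le n$.

\paragraph{Reference columns}
There is a list $\mathcal V$ of at most $(2k)^4$ vectors in $\{\pm1\}^k$ such that a uniformly random member has four-wise independent uniform entries. To construct it, take a field of characteristic two with between $k$ and $2k$ elements, evaluate all polynomials of degree at most three at $k$ distinct points, and apply a balanced map to $\{\pm1\}$. For $z\in\mathbb R^k$ and $v$ uniform in $\mathcal V$, we have $\E\langle v,z\rangle^2=\|z\|_2^2$ and $\E\langle v,z\rangle^4\le3\|z\|_2^4$. H\"older's inequality then gives
\begin{equation}\label{eq:khin}
\E|\langle v,z\rangle|\ge\|z\|_2/\sqrt3\ge\|z\|_1/\sqrt{3k}.
\end{equation}

We build tables of signs, and identify $-1,+1$ with $0,1\in[0,1]$. Split the $m$ rows into blocks of length $k$, indexed by $(g,i)\in[s-1]\times[b]$. For each $g\in[s-1]$, $v\in\mathcal V$ and $\sigma\in\{\pm1\}^b$, include a reference column that equals $\sigma_iv$ on block $(g,i)$ for every $i$, and equals $+1$ on all other rows. If $C_1$ is large, the number of these columns is at most
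\[
s(2k)^42^b\le256\,s\,(d/s)^{3/4}\le d/2.
\]

\paragraph{The packing}
Greedy selection and Hoeffding's inequality give a code $\mathcal C\subset\{\pm1\}^m$ with $|\mathcal C|\ge e^{m/8}$ and pairwise Hamming distances at least $m/4$. Fill each remaining column with an arbitrary word of $\mathcal C$. This gives at least $e^h$ tables, where $h=dm/16\ge\max\{2m,N/32\}$.

Two distinct tables have words $y\ne y'$ in some column. Let $z=y-y'$, so that $\|z\|_1\ge m/2$, and let $z_{g,i}$ be its restriction to block $(g,i)$. By \eqref{eq:khin}, for each $g$ there is $v\in\mathcal V$ with
\[
\sum_i|\langle v,z_{g,i}\rangle|\ge\sum_i\|z_{g,i}\|_1/\sqrt{3k}.
\]
Take the reference column $(g,v,\sigma)$, where $\sigma_i$ is the sign of $\langle v,z_{g,i}\rangle$. The entrywise product $w$ of these $s-1$ columns satisfies $\langle w,z\rangle\ge\|z\|_1/\sqrt{3k}$.

Half the product of $s$ signs is a $1$-Lipschitz function on $\{0,1\}^s$, and so it has a $1$-Lipschitz extension to $[0,1]^s$. Apply it to the $s-1$ chosen columns and the column containing $y$ or $y'$. The distance between the two tables is then at least $\langle w,z\rangle/(2m)\ge1/(4\sqrt{3k})$. By Lemma~\ref{lem:pack},
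\[
\risk\gtrsim k^{-1/2}\gtrsim\min\{1,\sqrt{sb/M}\},
\]
which proves \eqref{eq:LB2}.\qed

\subsection{Two-dimensional marginals: proof of \eqref{eq:LB3}}

For $x,y\in[0,1)^m$ and $A\subset[m]$, let $V_A(x,y)=\sum_{i\in A}\delta_{(x_i,y_i)}$, and write $V=V_{[m]}$.

\begin{lemma}\label{lem:code}
There are universal constants $c_2,C_2$ with the following property. For all integers $k\ge C_2$ and $m\ge C_2k^2$, there is a set $\mathcal C\subset[0,1)^m$ with $|\mathcal C|\ge k^{c_2m}$ such that, for distinct $y,y'\in\mathcal C$ and uniformly random $x\in[0,1)^m$,
\[
\PP\bigg(W_1\Big(\frac{V(x,y)}m,\frac{V(x,y')}m\Big)\le c_2\sqrt{\frac{\log(m/k^2)}{m}}\bigg)\le e^{-c_2k^2}.
\]
\end{lemma}

\paragraph{Proof}
Put $B=\sqrt{m\log(m/k^2)}$. Divide the square into $k$ horizontal strips $H$ of height $1/k$. Let $\mathcal G\subset\mathcal H_{1/k}$ be the class of $1$-Lipschitz functions that vanish on the lines $[0,1]\times\{j/k\}$, $0\le j\le k$. For any finite signed measure $\xi$, let $\|\xi\|_*=\sup_{f\in\mathcal G}\int f\,d\xi$. Members of $\mathcal G$ can be chosen separately on each strip and glued, so
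\begin{equation}\label{eq:strips}
\|\xi\|_*=\sum_H\big\|\xi|_H\big\|_*.
\end{equation}
We will also use that, for any seminorm $p$, any fixed $\xi$ and independent copies $Z,Z'$,
\begin{equation}\label{eq:copy}
\E\,p(Z-\xi)\ge\tfrac12\,\E\,p(Z-Z').
\end{equation}
With $x,x'$ independent and uniform, define
\[
\Psi_A(y)=\E\|V_A(x,y)-V_A(x',y)\|_*.
\]

\emph{Step 1: an upper bound for every $y$.}
The summands $\delta_{(x_i,y_i)}-\delta_{(x_i',y_i)}$ are independent and symmetric. Inserting random signs and applying Lemma~\ref{lem:fourier} gives
\begin{equation}\label{eq:psiup}
\Psi_A(y)\le C_3B\sqrt{|A|/m}\qquad\text{for all }y\text{ and }A.
\end{equation}

\emph{Step 2: a lower bound for random $y$.}
Let $y$ be uniform too, so that $V=V(x,y)$ consists of $m$ independent uniform points. Let $\lambda$ be Lebesgue measure on the square. Divide the square into $k^2$ cells $Q$ of side $1/k$. Let $\|\xi\|_Q$ be the supremum of $\int f\,d\xi$ over the $1$-Lipschitz functions that vanish outside the interior of $Q$. Gluing gives $\|\xi\|_*\ge\sum_Q\|\xi\|_Q$.

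Let $Q'$ be the square of side $1/(3k)$ concentric with $Q$. A $1$-Lipschitz function on $Q'$ that vanishes at the center is bounded by $1/(6k)$, while $Q'$ is at distance $1/(3k)$ from the boundary of $Q$. Such a function therefore has a $1$-Lipschitz extension that vanishes outside the interior of $Q$. So for two measures of equal mass on $Q'$, the $\|\cdot\|_Q$-distance is at least the transport cost.

Condition on the set of indices whose points fall in $Q'$, and on the positions of all other points. The $m_Q$ points in $Q'$ are then independent and uniform in $Q'$. By \eqref{eq:copy} and \eqref{eq:akt}, the conditional expectation of $\|V-m\lambda\|_Q$ is at least $ck^{-1}\sqrt{m_Q\log m_Q}$ when $m_Q\ge2$. If $C_2$ is large, Chebyshev's inequality gives $m_Q\ge m/(18k^2)$ with probability at least $1/2$. Hence $\E\|V-m\lambda\|_Q\gtrsim B/k^2$. Summing over the cells gives $\E\|V-m\lambda\|_*\gtrsim B$.

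For $f\in\mathcal G$, the function $t\mapsto\int_0^1f(z,t)\,dz$ is $1$-Lipschitz. If $F_y$ denotes the empirical distribution function of $y$, it follows that
\[
\E\big\|\E[V\mid y]-m\lambda\big\|_*\le m\int_0^1\E|F_y(t)-t|\,dt\le\sqrt m.
\]
By Jensen's inequality, and for $C_2$ large,
\begin{equation}\label{eq:psilow}
\E\,\Psi_{[m]}(y)\ge\E\big\|V-\E[V\mid y]\big\|_*\ge cB-\sqrt m\ge c_3B.
\end{equation}
The constants $c_3$ and $C_3$ remain valid if $C_2$ is increased.

\emph{Step 3: the code.}
Call $y$ \emph{good} if $\Psi_{[m]}(y)\ge c_3B/2$. By \eqref{eq:psiup} and \eqref{eq:psilow}, the good vectors have measure at least $c_3/(2C_3)$. Let $\eta=(c_3/(4C_3))^2$. If $y$ is good and $|A|\ge(1-\eta)m$, then
\begin{equation}\label{eq:robust}
\Psi_A(y)\ge\Psi_{[m]}(y)-\Psi_{[m]\setminus A}(y)\ge c_3B/4.
\end{equation}
For vectors $y,y'$, let $A(y,y')$ be the set of $i$ with $\lfloor ky_i\rfloor\ne\lfloor ky_i'\rfloor$. For fixed $y$, the vectors $y'$ with $|A(y,y')|<(1-\eta)m$ have measure at most $2^mk^{-\eta m}$. Greedy selection therefore gives a set $\mathcal C$ of good vectors with $|A(y,y')|\ge(1-\eta)m$ for all distinct $y,y'\in\mathcal C$. For $C_2$ large, its size satisfies
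\[
|\mathcal C|\ge\frac{c_3}{2C_3}\,2^{-m}k^{\eta m}\ge k^{\eta m/2}.
\]

\emph{Step 4: separation.}
Fix distinct $y,y'\in\mathcal C$. Put $A=A(y,y')$ and $\Delta(x)=\|V(x,y)-V(x,y')\|_*$. On a strip $H$,
\[
\big(V(x,y)-V(x,y')\big)\big|_H=V_A(x,y)\big|_H-\xi_H,\qquad\xi_H=\big(V(x,y')-V_{[m]\setminus A}(x,y)\big)\big|_H .
\]
The measure $\xi_H$ depends only on those $x_i$ for which the height $y_i'$ belongs to $H$. The measure $V_A(x,y)|_H$ depends only on other $x_i$. The two are therefore independent. Apply \eqref{eq:copy} conditionally on $\xi_H$, and sum over the strips using \eqref{eq:strips}. With \eqref{eq:robust}, this gives
\[
\E\Delta\ge\tfrac12\Psi_A(y)\ge c_3B/8.
\]
Functions in $\mathcal G$ are bounded by $1/k$, so changing one $x_i$ changes $\Delta$ by at most $4/k$. By \eqref{eq:mcd} and $B^2\ge m$,
\[
\PP(\Delta\le c_3B/16)\le\exp(-cB^2k^2/m)\le e^{-ck^2}.
\]
The Wasserstein distance in the statement is at least $\Delta/m$, which proves the lemma.\qed

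\paragraph{Proof of \eqref{eq:LB3}}
Let $w=\min\{d,M\}/\ell$, so that $\Lambda=\ell\log(1+w)$. Let $C_4$ be a large universal constant. If $w\le C_4$, then $\Lambda\le\min\{d,\ell\log(1+C_4)\}\lesssim\Lambda_0$, and \eqref{eq:LB1} applies. Assume now that $w>C_4$, and put
\[
m=\lceil M/\ell\rceil,\qquad k=\lfloor\sqrt m/w^{1/4}\rfloor.
\]
Then $w\le m\le n$, so $k\ge m^{1/4}/2$ and $m/k^2\ge\sqrt w$. For $C_4$ large, Lemma~\ref{lem:code} applies and $\log k\ge\ell/10$. Since $d\ge w\ell$, we also have $dk^2\ge dm/(4\sqrt w)\ge m\ell$.

Keep $\lceil e^{c_2m\ell/12}\rceil$ vectors of the set $\mathcal C$ from Lemma~\ref{lem:code}. Draw $\lfloor d/2\rfloor\ge d/3$ independent uniform reference columns $x\in[0,1)^m$. Say that $x$ \emph{separates} $y$ and $y'$ if the Wasserstein distance in Lemma~\ref{lem:code} exceeds $\alpha=c_2\sqrt{\log(m/k^2)/m}$. The probability that no reference column separates a given pair is at most $e^{-c_2dk^2/3}\le e^{-c_2m\ell/3}$. There are at most $2e^{c_2m\ell/6}$ pairs. For $C_4$ large, we can therefore fix the reference columns so that every pair is separated by one of them.

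Fill each of the other $\lceil d/2\rceil$ columns with an arbitrary kept vector. Two distinct tables differ in one of these columns, and together with a separating reference column it gives two marginals at distance at least $\alpha$. We obtain an $(m,h,\alpha)$-packing with $h=c_2dm\ell/24\gtrsim N$. Moreover $h\ge2m$, since $d\ge w>C_4$. Lemma~\ref{lem:pack} gives
\[
\risk\gtrsim\alpha\gtrsim\sqrt{\frac{\log w}{m}}\gtrsim\sqrt{\frac{\Lambda}{M}}.
\]
This proves \eqref{eq:LB3} and completes the proof of Theorem~\ref{thm:main}.\qed

\end{document}
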